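# A SELF-DUAL PRIMAL-DUAL METHOD WITH THE LARGEST POSSIBLE STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the step sizes of a primal-dual splitting method can be. The setting is a bilinear saddle-point problem with a proximable term and a smooth term in each variable. We allow any stationary method, with any finite memory, that applies the coupling matrix $A$ and its transpose at most $m$ times each per iteration and becomes the proximal gradient method with step sizes $\tau,\sigma$ when $A=0$. A convergent method of this kind exists if and only if
$$\tau L_h<2,\qquad \sigma L_\ell<2,\qquad \tau\sigma\|A\|^2<4m^2,$$
where $L_h,L_\ell$ are the Lipschitz constants of the two gradients. Thus the three restrictions do not interact. The whole region is attained by a new method whose primal and dual updates are the same formula, and which evaluates each proximal mapping and each gradient once per iteration. We prove ergodic and non-ergodic rates throughout the region. For smooth, strongly convex-concave problems, the linear rate agrees to first order with that of gradient descent on the uncoupled problems.

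**Key words.** Saddle-point problem, primal-dual splitting, self-duality, step-size condition, lower bound.

**MSC codes.** 90C25, 90C47, 65K10, 47H05

## 1. Introduction.

This paper concerns the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y)=f(x)+h(x)+\langle Ax,y\rangle-g^*(y)-\ell(y).\tag{1.1}$$
Here $\mathcal X,\mathcal Y$ are Euclidean spaces, $A$ is linear, and $f,g^*$ are closed proper convex functions with computable proximal mappings. The convex functions $h,\ell$ have Lipschitz gradients with constants $L_h,L_\ell$. We assume that a saddle point exists. For $\ell=0$, this is the saddle-point form of minimizing $f(x)+h(x)+g(Ax)$. Including $\ell$ covers infimal convolutions [23] and makes the class of problems invariant under the exchange
$$(x,f,h,A)\longleftrightarrow(y,g^*,\ell,-A^T).\tag{1.2}$$

The Condat–Vũ method [10, 23], which extends [6], is
$$\begin{cases}x^{k+1}=\mathrm{Prox}_{\tau f}[x^k-\tau\nabla h(x^k)-\tau A^Ty^k],\\ y^{k+1}=\mathrm{Prox}_{\sigma g^*}[y^k-\sigma\nabla\ell(y^k)+\sigma A(2x^{k+1}-x^k)].\end{cases}\tag{1.3}$$
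It converges when $\tau\sigma\|A\|^2<(1-\tau L_h/2)(1-\sigma L_\ell/2)$ and both factors are positive [19]. The three constants of the problem therefore compete for one budget.

For $\ell=0$, AFBA [18] and PD3O [24] need only the separate conditions $\tau L_h<2$ and $\tau\sigma\|A\|^2<1$. This separation is one-sided. With a dual smooth term, the hypothesis of [24], expressed through $L_\ell$, reads
$$\tau L_h<2,\qquad \tau\sigma\|A\|^2+\sigma L_\ell/2<1.$$
The bound $1$ has been raised to $4/3$ without smooth terms [2, 15], and with a primal smooth term at the cost of a smaller $\tau$ [25].

Zhou and Ma [26] asked whether the asymmetry of these methods can be removed without weakening their guarantees. For $\ell=0$ they proposed
$$\begin{cases}\tilde x^{k+1}=\mathrm{Prox}_{\tau f}[x^k-\tau\nabla h(x^k)-\tau A^Ty^k],\\ \bar x^{k+1}=\tilde x^{k+1}+\vartheta(\tilde x^{k+1}-x^k),\\ y^{k+1}=\mathrm{Prox}_{\sigma g^*}[y^k+\sigma A\bar x^{k+1}],\\ x^{k+1}=\bar x^{k+1}-\tau A^T(y^{k+1}-y^k),\end{cases}\tag{1.4}$$
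and proved convergence for $-1<\vartheta<1-\tau L_h/2$ and $\tau\sigma\|A\|^2<1$. Both variables are extrapolated, but their updates are still different.

Some known methods are invariant under (1.2), or *self-dual*. Forward-backward-half-forward splitting [5] is one. It uses $A$ and $A^T$ twice each and has a coupled step-size condition. Another is Davis–Yin splitting [13] applied to the optimality system, with the skew part treated implicitly as in [21]. It requires a linear solve with $I+\tau\sigma A^TA$.

Two questions remain. Can an explicit self-dual method separate all three restrictions? And what are the largest step sizes that any method can have?

The second question needs a normalization, because averaging with old iterates allows larger nominal steps while slowing the iterates down, as in [7, 8]. When $A=0$, problem (1.1) splits into two minimization problems. We require that the method then be the proximal gradient method with steps $\tau$ and $\sigma$, as (1.3) and AFBA are.

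Our method keeps running estimates $p$ of $A^Ty$ and $q$ of $-Ax$. With $\theta\in(0,\frac12]$ and $\lambda=\theta+\frac12$, its basic form consists of the primal half
$$\begin{cases}
e^n=\frac12(A^T\bar y^n-p^n)+\frac1{2\lambda\tau}(x^n-\bar x^n),&\text{(1.5a)}\\
\hat x^n=x^n-\tau e^n,\qquad p^{n+1}=p^n+\theta e^n,&\text{(1.5b)}\\
x^{n+1}=\mathrm{Prox}_{\tau f}[\hat x^n-\tau\nabla h(\hat x^n)-\tau p^{n+1}],&\text{(1.5c)}\\
\bar x^{n+1}=x^{n+1}+\lambda\tau(p^{n+1}-A^T\bar y^n),&\text{(1.5d)}
\end{cases}$$
followed by its image under (1.2):
$$\begin{cases}
d^n=\frac12(-A\bar x^{n+1}-q^n)+\frac1{2\lambda\sigma}(y^n-\bar y^n),&\text{(1.6a)}\\
\hat y^n=y^n-\sigma d^n,\qquad q^{n+1}=q^n+\theta d^n,&\text{(1.6b)}\\
y^{n+1}=\mathrm{Prox}_{\sigma g^*}[\hat y^n-\sigma\nabla\ell(\hat y^n)-\sigma q^{n+1}],&\text{(1.6c)}\\
\bar y^{n+1}=y^{n+1}+\lambda\sigma(q^{n+1}+A\bar x^{n+1}).&\text{(1.6d)}
\end{cases}$$
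As in Peaceman–Rachford splitting, the two sides differ only in which moves first. Each of the six operators is evaluated once. Section 3.1 gives a version that applies $A$ and $A^T$ $m$ times per iteration and the other four operators once. We call this family the self-dual primal-dual method (SDPD).

Our main result is the following. Its terms are made precise in Definition 4.1.

**THEOREM 1.1.** *Let $\tau,\sigma,a>0$, let $L_h,L_\ell\ge0$, and let $m\ge1$ be an integer. There is a splitting method with $m$ products that extends the proximal gradient method with steps $\tau,\sigma$, and is convergent on the problems (1.1) with $\|A\|\le a$, if and only if*
$$\tau L_h<2,\qquad \sigma L_\ell<2,\qquad \tau\sigma a^2<4m^2.\tag{1.7}$$
*When (1.7) holds, SDPD with sufficiently small $\theta$ is such a method.*

Exact symmetry therefore costs nothing in the range of step sizes. Each step can be chosen as if the other variable did not exist. The least number of products needed to support that choice is $\lfloor a\sqrt{\tau\sigma}/2\rfloor+1$.

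The larger steps also appear in the rates. They govern the leading terms of the ergodic bound (Theorem 3.7), which yields a bound on proximal and gradient evaluations that does not involve $\|A\|$ (Corollary 3.8). On smooth, strongly convex-concave problems they govern the linear rate (Theorem 3.9). The price is extra stored vectors, and additional terms in the ergodic bound that grow as $\theta\to0$.

Fixed inner loops have been used before. Chen and Loris [9] repeat primal and dual proximal steps, so their accumulated dual step grows linearly in $m$. Bredies and Sun [4] replace the linear solve in Douglas–Rachford splitting by preconditioned sweeps. Accelerated schemes such as [22] relax the restriction involving $L_h$ by evaluating gradients at averaged points, and so do not extend the proximal gradient method.

Our energy argument draws on the use of wave variables to connect passive systems across a delay [1]. Our lower bound is a Courant–Friedrichs–Lewy condition [11], and its complex-analytic step follows the stability theory of explicit time integrators [16].

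Section 2 collects known tools. Section 3 proves convergence and the rates. Section 4 proves that (1.7) is necessary, and Section 5 concludes.

## 2. Preliminaries.

We write $\mathrm{Prox}_{\tau f}=(I+\tau\partial f)^{-1}$, and $\varrho(T)$ for the spectral radius of a matrix $T$. The optimality residual of (1.1) is
$$\mathrm{res}(x,y)=\mathrm{dist}\big(0,\partial f(x)+\nabla h(x)+A^Ty\big)+\mathrm{dist}\big(0,\partial g^*(y)+\nabla\ell(y)-Ax\big).$$
It vanishes exactly at the saddle points.

**LEMMA 2.1.** *Let $h$ be convex with $L$-Lipschitz gradient. Then*
$$\langle\nabla h(v)-\nabla h(v'),x-x'\rangle\ge-\tfrac L4\|(x-v)-(x'-v')\|^2,\tag{2.1}$$
$$\langle\nabla h(v),x-x'\rangle\ge h(x)-h(x')-\tfrac L2\|x-v\|^2.\tag{2.2}$$
*If $h$ is also $\kappa$-strongly convex and $w=\nabla h(v)-\nabla h(v')$, then*
$$\langle w,v-v'\rangle\ge\frac{\kappa L\|v-v'\|^2+\|w\|^2}{\kappa+L}.\tag{2.3}$$

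*Proof.* Cocoercivity of $\nabla h$ [3] and Young's inequality give (2.1). Convexity and the descent lemma give (2.2). Inequality (2.3) is [20, Theorem 2.1.12]. ∎

**LEMMA 2.2** (Bernstein; see [14, Chapter 4]). *If a polynomial $P$ of degree at most $N$ satisfies $|P|\le M$ on $[-a,a]$, then for $\varepsilon>0$,*
$$|P'(0)|\le\frac{NM}{a},\qquad |P(i\varepsilon)|\le M\Big(\frac\varepsilon a+\sqrt{1+\frac{\varepsilon^2}{a^2}}\Big)^N.$$

**LEMMA 2.3** [17, Chapter II, §2.3]. *Let $T(z)$ be a matrix polynomial. Suppose that $1$ is a semisimple eigenvalue of $T(0)$ with spectral projection $VW$, where $WV=I$. For each eigenvalue $\omega$ of $WT'(0)V$, the matrix $T(z)$ has an eigenvalue $1+\omega z+o(|z|)$ as $z\to0$ in $\mathbb C$.*

## 3. Global Convergence.

### 3.1. The general scheme and an energy identity.

Fix $m\ge1$ and $\theta\in(0,\frac12]$, and set
$$\lambda=\frac{1+2\theta}{2m},\qquad K=1+\frac1{2\theta},\qquad c_j=1-\frac jm\quad(0\le j\le m),$$
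$$\alpha_j=\frac{K+\lambda c_j}{m(K-c_j^2)},\qquad \beta_j=\frac{\lambda+c_j}{m(K-c_j^2)}\qquad(1\le j\le m).$$

One iteration of SDPD consists of $m$ *rounds*. Round $j$ performs (1.5)–(1.6) with this $\lambda$ and with two changes.

- Steps (1.5b) and (1.6b) become
$$\hat x^n=x^n-\tau\alpha_je^n,\quad p^{n+1}=p^n+\beta_je^n,\qquad \hat y^n=y^n-\sigma\alpha_jd^n,\quad q^{n+1}=q^n+\beta_jd^n.$$
- If $j<m$, steps (1.5c) and (1.6c) become $x^{n+1}=\hat x^n$ and $y^{n+1}=\hat y^n$.

For $m=1$ we have $\alpha_1=1$ and $\beta_1=\theta$, which recovers the basic form.

The state is $u=(x,p,\bar x,y,q,\bar y)$. Superscripts count rounds and subscripts count iterations, so $u_k=u^{km}$. The state associated with a pair $(x,y)$ is
$$U(x,y)=(x,\ A^Ty,\ x,\ y,\ -Ax,\ y).$$
If $A=0$ and $u_0=U(x_0,y_0)$, then $e^n,d^n,p^n,q^n$ all vanish. In that case $x_k$ and $y_k$ are exactly the proximal gradient iterates.

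Throughout this section we assume
$$L:=\max\{\tau L_h,\sigma L_\ell\}<2,\qquad \tau\sigma\|A\|^2<\frac1{\lambda^2}=\frac{4m^2}{(1+2\theta)^2}.\tag{3.1}$$
In Sections 3.1 and 3.2, and in all proofs of this section, we take $\tau=\sigma=1$. This loses no generality: divide $x,\bar x$ by $\sqrt\tau$ and multiply $p$ by $\sqrt\tau$, and do the same on the dual side with $\sqrt\sigma$. This replaces $A,L_h,L_\ell$ by $\sqrt{\tau\sigma}A,\tau L_h,\sigma L_\ell$. The letters $c,C$ denote positive constants that depend only on $m$, $\theta$ and the margins in (3.1).

Define the quadratic forms
$$Q_j(x,p)=\|x\|^2+2c_j\langle x,p\rangle+K\|p\|^2\qquad(0\le j\le m),$$
$$V_j(x,p,\bar x)=mQ_j(x,p)-\frac{\|x+\lambda p\|^2}{2\lambda}+\frac{\|\bar x\|^2}{2\lambda}\qquad(0\le j<m),$$
and put $V_m=V_0$. Each $Q_j$ is positive definite because $K>1$. The coefficients of the method satisfy
$$m(\alpha_j-c_j\beta_j)=1,\qquad m(K\beta_j-c_j\alpha_j)=\lambda.\tag{3.2}$$
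For $j\ge1$ we have $\lambda+c_j\le1$ and $K-c_j^2>1/(2\theta)$. Hence
$$\delta_j:=2\lambda-\alpha_j-\lambda\beta_j=\frac1m\Big(2\theta-\frac{(\lambda+c_j)^2}{K-c_j^2}\Big)>0.\tag{3.3}$$

The next lemma describes half a round. It holds for an arbitrary incoming vector $s$, and this is what separates the three step-size conditions.

**LEMMA 3.1.** *Let $x,p,\bar x,s,r$ be vectors, with $r=0$ if $j<m$. Set*
$$e=\frac{s-p}2+\frac{x-\bar x}{2\lambda},\qquad \hat x=x-\alpha_je,\qquad p^+=p+\beta_je,$$
$$x^+=\hat x+r,\qquad \bar x^+=x^++\lambda(p^+-s).$$
*Then*
$$\begin{aligned}V_j(x^+,p^+,\bar x^+)={}&V_{j-1}(x,p,\bar x)-\langle s,\bar x+\bar x^+\rangle-\delta_j\|e\|^2\\&-\mathbf 1_{\{j=m\}}\,m\big(\|r\|^2-2\langle r+p^+,x^+\rangle\big).\end{aligned}\tag{3.4}$$

*Proof.* Expanding $Q_j$ and using (3.2) gives
$$mQ_j(\hat x,p^+)=mQ_j(x,p)-2\langle e,x-\lambda p\rangle+(\alpha_j+\lambda\beta_j)\|e\|^2.$$
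Since $mQ_j(x,p)=mQ_{j-1}(x,p)-2\langle x,p\rangle$, this becomes
$$mQ_j(\hat x,p^+)=mQ_{j-1}(x,p)-2\langle x-\lambda e,p+e\rangle-\delta_j\|e\|^2.\tag{3.5}$$

Define $s^-$ by $x+\lambda p=\bar x+\lambda s^-$. Then $p+e=\frac12(s+s^-)$ and $x-\lambda e=\bar x-\frac\lambda2(s-s^-)$. Therefore
$$2\langle x-\lambda e,p+e\rangle=\langle\bar x,s+s^-\rangle-\tfrac\lambda2\big(\|s\|^2-\|s^-\|^2\big).$$
Also $V_{j-1}(x,p,\bar x)=mQ_{j-1}(x,p)-\langle\bar x,s^-\rangle-\frac\lambda2\|s^-\|^2$. Substituting both identities into (3.5), we obtain
$$mQ_j(\hat x,p^+)-\tfrac\lambda2\|s\|^2=V_{j-1}(x,p,\bar x)-\langle\bar x,s\rangle-\delta_j\|e\|^2.\tag{3.6}$$

Because $x^++\lambda p^+=\bar x^++\lambda s$, the left side of (3.4) equals
$$mQ_{j\bmod m}(x^+,p^+)-\langle\bar x^+,s\rangle-\tfrac\lambda2\|s\|^2.$$
For $j<m$, the claim now follows from (3.6). For $j=m$, use in addition
$$Q_0(x^+,p^+)-Q_m(\hat x,p^+)=2\langle r+p^+,x^+\rangle-\|r\|^2.\qquad∎$$

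### 3.2. Contractive properties.

We combine the two sides in the form
$$\|u\|_H^2=\frac1m\Big(V_0(x,p,\bar x)+V_0(y,q,\bar y)-\langle A\bar x,\bar y\rangle\Big).$$

**LEMMA 3.2.** *Under (3.1), $\|\cdot\|_H$ is a norm, and*
$$\|U(x,y)\|_H^2=\|x\|^2+\|y\|^2+\Big(K-\frac\lambda{2m}\Big)\big(\|Ax\|^2+\|A^Ty\|^2\big)-\frac{\langle Ax,y\rangle}m.\tag{3.7}$$

*Proof.* By (3.2) and the Cauchy–Schwarz inequality for the form $mQ_1$,
$$\|x-\lambda p\|^2\le(\alpha_1+\lambda\beta_1)\,mQ_1(x,p).$$
Consequently,
$$mQ_0(x,p)-\frac{\|x+\lambda p\|^2}{2\lambda}=mQ_1(x,p)-\frac{\|x-\lambda p\|^2}{2\lambda}\ge\frac{\delta_1}{2\lambda}\,mQ_1(x,p).$$
The same holds for $(y,q)$. The remaining part of $m\|u\|_H^2$ is
$$\frac{\|\bar x\|^2+\|\bar y\|^2}{2\lambda}-\langle A\bar x,\bar y\rangle,$$
which is positive definite because $\lambda\|A\|<1$. Formula (3.7) follows by substitution. ∎

Let $\hat x_k,\hat y_k$ be the points where the gradients are evaluated in the passage from $u_k$ to $u_{k+1}$. Put
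$$r_k=(x_{k+1}-\hat x_k,\ y_{k+1}-\hat y_k),\qquad \xi_k=\hat x_k-x_{k+1}-p_{k+1},\qquad \eta_k=\hat y_k-y_{k+1}-q_{k+1}.$$
The two proximal steps are equivalent to
$$\xi_k\in\partial f(x_{k+1})+\nabla h(\hat x_k),\qquad \eta_k\in\partial g^*(y_{k+1})+\nabla\ell(\hat y_k).\tag{3.8}$$
We measure the corrections made during the iteration by
$$D_k=\|r_k\|^2+\frac1m\sum_{j=1}^m\delta_j\big(\|e^{km+j-1}\|^2+\|d^{km+j-1}\|^2\big).$$

**THEOREM 3.3.** *For every pair $(x,y)$,*
$$\begin{aligned}\|u_{k+1}-U(x,y)\|_H^2={}&\|u_k-U(x,y)\|_H^2-D_k\\&-2\langle\xi_k+A^Ty,x_{k+1}-x\rangle-2\langle\eta_k-Ax,y_{k+1}-y\rangle.\end{aligned}\tag{3.9}$$
*The map $u_k\mapsto u_{k+1}$ is nonexpansive in $\|\cdot\|_H$. If $(x^*,y^*)$ is a saddle point, then $u^*=U(x^*,y^*)$ is a fixed point and*
$$\|u_{k+1}-u^*\|_H^2\le\|u_k-u^*\|_H^2-(1-L/2)D_k.\tag{3.10}$$

*Proof.* Apply Lemma 3.1 to the two halves of a round, with $s=A^T\bar y^n$ and $s=-A\bar x^{n+1}$ respectively. The two coupling terms add up to
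$$-\langle A(\bar x^n+\bar x^{n+1}),\bar y^n\rangle+\langle A\bar x^{n+1},\bar y^n+\bar y^{n+1}\rangle=\langle A\bar x^{n+1},\bar y^{n+1}\rangle-\langle A\bar x^n,\bar y^n\rangle.$$
Summing over the $m$ rounds gives
$$\|u_{k+1}\|_H^2=\|u_k\|_H^2-D_k-2\langle\xi_k,x_{k+1}\rangle-2\langle\eta_k,y_{k+1}\rangle.\tag{3.11}$$

This derivation treats $r_k$ as arbitrary and uses only the linear relations of the scheme. It therefore applies to the difference of any two sequences that satisfy those relations. The constant sequence $U(x,y)$ satisfies them with $e=d=0$, $r=0$, $\xi=-A^Ty$ and $\eta=Ax$. This proves (3.9).

Next apply (3.11) to the difference of two runs of SDPD, and mark the second run by primes. By (3.8), monotonicity of the subdifferentials and (2.1), the last two terms contribute at most $\frac L2\|r_k-r_k'\|^2$. Since $L<2$, the map is nonexpansive.

At a saddle point, the constant sequence $u^*$ also satisfies (3.8), so it is a run of SDPD. Taking it as the second run gives (3.10). ∎

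### 3.3. Global convergence.

The quantity $D_k$ does not directly control oscillations of $\bar x$ and $\bar y$. Two consecutive rounds suffice to control them.

**LEMMA 3.4.** *With $\tau=\sigma=1$,*
$$\|u_k-U(x_k,y_k)\|_H^2\le C(D_k+D_{k+1}),\tag{3.12}$$
$$\|u_{k+1}-u_k\|_H^2+\mathrm{res}(x_{k+1},y_{k+1})^2\le C(D_k+D_{k+1}+D_{k+2}).\tag{3.13}$$

*Proof.* Let $n=km$, and write $\approx$ for equality up to a vector of norm at most $C\sqrt{D_k+D_{k+1}}$. For $i=n,n+1$ we have $e^i\approx0$ and $d^i\approx0$. The increments of $x,p,y,q$ in these two rounds are also $\approx0$.

Put $v^i=\bar x^i-x^i$ and $w^i=\bar y^i-y^i$. For $i=n,n+1$, steps (a) and (d) of the two halves give
$$v^i\approx\lambda(A^T\bar y^i-p^i)\approx-v^{i+1},\qquad w^i\approx-\lambda(A\bar x^{i+1}+q^i)\approx-w^{i+1}.\tag{3.14}$$
Subtracting the relations for $n+1$ from those for $n$, we get
$$2v^n\approx\lambda A^T(w^n-w^{n+1})\approx2\lambda A^Tw^n,\qquad 2w^n\approx-\lambda A(v^{n+1}-v^{n+2})\approx2\lambda Av^n.$$
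Since $\lambda\|A\|<1$, it follows that $v^n\approx0$ and $w^n\approx0$. Then (3.14) yields $p^n\approx A^Ty^n$ and $q^n\approx-Ax^n$. This proves (3.12).

The pair $(x_{k+1},y_{k+1})$ lies within $C\sqrt{D_k}$ of $(x_k,y_k)$. Together with (3.12) at $k$ and $k+1$, this bounds $u_{k+1}-u_k$. Finally, by (3.8), the set $\partial f(x_{k+1})+\nabla h(x_{k+1})+A^Ty_{k+1}$ contains
$$(\hat x_k-x_{k+1})+\big(\nabla h(x_{k+1})-\nabla h(\hat x_k)\big)+(A^Ty_{k+1}-p_{k+1}).$$
The first two terms are bounded by $C\sqrt{D_k}$ and the third by (3.12). The dual residual is bounded in the same way. ∎

**THEOREM 3.5.** *Under (3.1), the fixed points of an iteration of SDPD are exactly the states $U(x^*,y^*)$ with $(x^*,y^*)$ a saddle point. From every initial state, $u_k$ converges to one of them.*

*Proof.* Taking $(x,y)=(x_{k+1},y_{k+1})$ in (3.9) gives
$$D_k=\|u_k-U(x_{k+1},y_{k+1})\|_H^2-\|u_{k+1}-U(x_{k+1},y_{k+1})\|_H^2.\tag{3.15}$$
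At a fixed point every $D_k$ therefore vanishes, and Lemma 3.4 shows that the point has the stated form. The converse is part of Theorem 3.3.

For an arbitrary run, (3.10) shows that $u_k$ is bounded and $\sum_kD_k<\infty$. By (3.13), $u_{k+1}-u_k\to0$. The iteration is continuous, so any cluster point is a fixed point. The $H$-distance to this point is nonincreasing, and hence the whole sequence converges to it. ∎

So far we have used only maximal monotonicity of $\partial f,\partial g^*$ and cocoercivity of $\nabla h,\nabla\ell$. Theorem 3.5, and Theorem 3.6 below, thus hold for the corresponding monotone inclusions as well.

### 3.4. Convergence rate.

We begin with the last iterate.

**THEOREM 3.6.** *Under (3.1), $\mathrm{res}(x_k,y_k)=o(1/\sqrt k)$.*

*Proof.* The sequence $\Delta_k=\|u_{k+1}-u_k\|_H$ is nonincreasing by Theorem 3.3 and square summable by (3.13). Hence $\Delta_k=o(1/\sqrt k)$.

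Let $\bar D_k=\sup_{i\ge k}D_i<\infty$. By (3.15) and (3.12),
$$D_i\le\Delta_i^2+C\Delta_i\sqrt{D_{i+1}+D_{i+2}}.$$
Taking the supremum over $i\ge k$ gives $\bar D_k\le\Delta_k^2+C\Delta_k\bar D_k^{1/2}$, and so $\bar D_k\le C\Delta_k^2$. Now apply (3.13). ∎

For the ergodic rate, define in the original variables
$$\Gamma(x,y)=\frac{\|x\|^2}\tau+\frac{\|y\|^2}\sigma+K\big(\sigma\|Ax\|^2+\tau\|A^Ty\|^2\big)+|\langle Ax,y\rangle|.$$

**THEOREM 3.7.** *Assume (3.1) and $u_0=U(x_0,y_0)$. Let $(X_t,Y_t)=\frac1t\sum_{k=1}^t(x_k,y_k)$, and let $(x^*,y^*)$ be a saddle point. For all $x\in\operatorname{dom}f$ and $y\in\operatorname{dom}g^*$,*
$$\Phi(X_t,y)-\Phi(x,Y_t)\le\frac{\Gamma(x_0-x,y_0-y)}{2t}+\frac{(L-1)_+}{2-L}\cdot\frac{\Gamma(x_0-x^*,y_0-y^*)}t.\tag{3.16}$$

*Proof.* By (3.8) and (2.2),
$$\langle\xi_k+A^Ty,x_{k+1}-x\rangle+\langle\eta_k-Ax,y_{k+1}-y\rangle\ge\Phi(x_{k+1},y)-\Phi(x,y_{k+1})-\tfrac L2\|r_k\|^2.$$
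Inserting this into (3.9) gives
$$2\big(\Phi(x_{k+1},y)-\Phi(x,y_{k+1})\big)\le\|u_k-U(x,y)\|_H^2-\|u_{k+1}-U(x,y)\|_H^2+(L-1)_+D_k.$$
Sum over $k<t$ and bound $\sum_kD_k$ by (3.10). Convexity and (3.7) complete the proof. ∎

For the classical methods, gap estimates in the range $1<\tau L_h<2$ are given by Dai and Yan [12].

The terms containing $K$ involve the action of $A$ on the initial error, and not $\|A\|$. They are small relative to the leading terms when, for example, $A$ is a difference operator on a fine grid, $m$ is fixed and the error is smooth. When the error lies along the top singular vectors, we claim no improvement over the classical bounds.

**COROLLARY 3.8.** *Let $\mathcal B\subset\operatorname{dom}f\times\operatorname{dom}g^*$, and let $R_x,R_y,S_x,S_y>0$ be such that, on $\mathcal B$,*
$$\|x-x_0\|\le R_x,\quad\|y-y_0\|\le R_y,\quad\|A(x-x_0)\|\le S_x,\quad\|A^T(y-y_0)\|\le S_y.$$
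*Put $N=L_hR_x^2+L_\ell R_y^2+R_yS_x+R_xS_y$. For $\varepsilon>0$ and $\theta\in(0,\frac12]$, SDPD with suitable $\tau,\sigma,m$ makes the gap over $\mathcal B$ at most $\varepsilon$ using*
$$t=\Big\lceil\frac{(1+\theta)N}{\theta\varepsilon}\Big\rceil$$
*evaluations of each proximal mapping and each gradient. After initialization, each of $A$ and $A^T$ is applied at most*
$$(1+\theta)(1+2\theta)\frac{\|A\|R_xR_y}{2\varepsilon}+t$$
*times.*

*Proof.* Let $\varepsilon'=\varepsilon/(1+\theta)$, and take
$$\tau=\frac{R_x^2}{\varepsilon't},\qquad\sigma=\frac{R_y^2}{\varepsilon't},\qquad m=\big\lfloor(\tfrac12+\theta)\sqrt{\tau\sigma}\,\|A\|\big\rfloor+1.$$
Then (3.1) holds with $L\le1$. Since $K\le1/\theta$ and $N/t\le\theta\varepsilon'$, the bound (3.16) is at most
$$\varepsilon'+\frac{KN^2}{2\varepsilon't^2}+\frac N{2t}\le(1+\theta)\varepsilon'=\varepsilon.$$
The number of rounds is $mt$. ∎

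On smooth problems, the terms containing $K$ do not affect the linear rate to first order.

**THEOREM 3.9.** *Assume (3.1) and $f=g^*=0$. Let $h$ and $\ell$ be strongly convex with moduli $\mu$ and $\nu$, and put $\kappa=\min\{\tau\mu,\sigma\nu\}$. Then*
$$\|x_k-x^*\|+\|y_k-y^*\|=O\big((1-\kappa+C\kappa^2)^k\big),$$
*where $C$ depends only on $m$, $\theta$ and the margins in (3.1).*

*Proof.* The iterates are bounded, so after enlarging $C$ it suffices to treat small $\kappa$. We may also enlarge $L$ so that $1\le L<2$. Put
$$E_k=\|u_k-u^*\|_H^2,\qquad z_k=(\hat x_k-x^*,\ \hat y_k-y^*),$$
$$w_k=\big(\nabla h(\hat x_k)-\nabla h(x^*),\ \nabla\ell(\hat y_k)-\nabla\ell(y^*)\big).$$
Identity (3.9) reads $E_k-E_{k+1}=D_k+2\langle w_k,z_k+r_k\rangle$. For $\kappa\le1-L/2$, the form $\|r\|^2+2\langle w,r\rangle+2\|w\|^2/(\kappa+L)$ is uniformly positive definite. Thus (2.3) gives
$$E_k-E_{k+1}\ge2\kappa(1-\kappa)\|z_k\|^2+c\,(D_k+\|w_k\|^2).\tag{3.17}$$

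Let $G_k=\|w_k\|^2+D_k+D_{k+1}+D_{k+2}$. By (3.8),
$$(p_{k+1}-A^Ty^*,\ q_{k+1}+Ax^*)=-r_k-w_k.$$
Write $z_k=(z^x,z^y)$. The last identity and (3.12) show that $\|A^Tz^y\|\le C\sqrt{G_k}$. They also show that $u_{k+1}-u^*$ lies within $C\sqrt{G_k}$ of $(z^x,0,z^x,z^y,0,z^y)$. The squared $H$-norm of this state is $\|z_k\|^2-\langle z^x,A^Tz^y\rangle/m$. Hence $\sqrt{E_{k+1}}\le\|z_k\|+C\sqrt{G_k}$, and for every $M>0$,
$$E_{k+1}\le(1+M\kappa)\Big(\|z_k\|^2+\frac{C^2}{M\kappa}G_k\Big).$$

Choose $M=6C^2/c$ and $\gamma=2\kappa(1-\kappa)/(1+M\kappa)$. Then
$$\gamma E_{k+1}\le2\kappa(1-\kappa)\|z_k\|^2+\tfrac c3G_k.$$
Summing over $k\ge i$ and using (3.17) yields $\gamma\sum_{k>i}E_k\le E_i$. The tails of $\sum_kE_k$ therefore shrink by the factor $(1+\gamma)^{-1}$ at each step. Finally, $(1+\gamma)^{-1/2}=1-\kappa+O(\kappa^2)$. ∎

With $\tau=\kappa/\mu$, $\sigma=\kappa/\nu$ and a suitable $\theta$, we may take $\kappa$ to be any fixed fraction, less than one, of
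$$2\min\Big\{\frac\mu{L_h},\ \frac\nu{L_\ell},\ \frac{m\sqrt{\mu\nu}}{\|A\|}\Big\}.$$
To first order, only the worst of the three condition numbers matters.

## 4. Optimality of the step-size conditions.

We now specify the methods that compete in Theorem 1.1.

**DEFINITION 4.1.** A *splitting method with $m$ products* stores finitely many vectors of $\mathcal X$ and $\mathcal Y$, among them its current estimates $x$ and $y$. An iteration is a fixed finite list of instructions. Each instruction either forms a linear combination, with fixed real coefficients, of available vectors from one space, or applies one of
$$\mathrm{Prox}_{\gamma f},\quad\mathrm{Prox}_{\gamma g^*},\quad\nabla h,\quad\nabla\ell,\quad A,\quad A^T$$
to an available vector. Each proximal instruction has its own fixed $\gamma>0$. The maps $A$ and $A^T$ occur at most $m$ times each, and the others any number of times. The list may depend on $\tau,\sigma,L_h,L_\ell,a$, but not otherwise on the problem.

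(i) The method is *convergent* if, on every problem with these constants that has a saddle point, its state converges from every initial value, and its fixed points correspond bijectively to the saddle points through the estimates $(x,y)$.

(ii) It *extends the proximal gradient method with steps $\tau,\sigma$* if, whenever $A=0$, every $(x_0,y_0)$ can be completed to a state from which
$$x_{k+1}=\mathrm{Prox}_{\tau f}[x_k-\tau\nabla h(x_k)],\qquad y_{k+1}=\mathrm{Prox}_{\sigma g^*}[y_k-\sigma\nabla\ell(y_k)].$$
This is required whether or not a saddle point exists.

(iii) It has *drift* $(\tau,\sigma)$ if, for $A=0$, $h=\ell=0$, $f=\langle b_1,\cdot\rangle$ and $g^*=\langle b_2,\cdot\rangle$, some run satisfies $x_{k+1}-x_k\to-\tau b_1$ and $y_{k+1}-y_k\to-\sigma b_2$.

Property (ii) implies (iii). We prove the bound under (iii), so that it also covers relaxation and constant momentum. For example, (1.4) has drift $((1+\vartheta)\tau,\sigma)$. Its convergence condition forces $(1+\vartheta)\tau L_h<2$, although $\tau L_h$ may approach $4$.

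**THEOREM 4.2.** *A convergent splitting method with $m$ products and drift $(\tau,\sigma)$, where $\tau,\sigma>0$, satisfies $\tau\sigma a^2<4m^2$.*

*Proof.* Take $\mathcal X=\mathcal Y=\mathbb R$ and $\Phi(x,y)=b_1x+zxy-b_2y$, with $h=\ell=0$. The proximal mappings are translations. An iteration therefore has the form
$$v^+=T(z)v+B(z)b,\qquad (x,y)^T=Rv,$$
where $b=(b_1,b_2)^T$, the matrix $R$ is constant, and $T,B$ are matrix polynomials of degree at most $2m$.

*Step 1: the uncoupled problem.* For $z=0$ and $b=0$, every pair is a saddle point. By (i), $T(0)^k$ converges to the spectral projection $\Pi$ onto $\ker(I-T(0))$. The eigenvalue $1$ is thus semisimple, and $R$ maps its eigenspace bijectively onto $\mathbb R^2$. Let $V$ be the inverse of this bijection and let $W=R\Pi$. Then
$$VW=\Pi,\qquad WV=I,\qquad W(I-T(0))=0.$$
For $z=0$ and arbitrary $b$, we have $v_{k+1}-v_k=T(0)^k(v_1-v_0)\to\Pi B(0)b$. Hence (iii) gives
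$$WB(0)=-\operatorname{diag}(\tau,\sigma).\tag{4.1}$$

*Step 2: weak coupling.* Fix $(x,y)$, let $0<|z|\le a$, and choose $b=z(-y,x)^T$. Then $(x,y)$ is the saddle point. By (i), there is a state $v_z$ with
$$(I-T(z))v_z=zB(z)(-y,x)^T,\qquad Rv_z=(x,y)^T.$$
The map $v\mapsto((I-T(0))v,Rv)$ is injective. It follows that $v_z$ stays bounded and tends to $V(x,y)^T$ as $z\to0$. Multiply the first equation by $W/z$, pass to the limit and use (4.1). This gives
$$WT'(0)V=\begin{pmatrix}0&-\tau\\ \sigma&0\end{pmatrix}.$$
The eigenvalues of this matrix are $\pm i\sqrt{\tau\sigma}$. By Lemma 2.3,
$$\varrho(T(i\varepsilon))\ge1+\sqrt{\tau\sigma}\,\varepsilon+o(\varepsilon)\qquad(\varepsilon\downarrow0).\tag{4.2}$$

*Step 3: stability limits this growth.* For $b=0$ and real $z$ with $0<|z|\le a$, the only saddle point is the origin. By (i), $T(z)^k\to0$, so $\varrho(T(z))<1$. By continuity there is $a'>a$ such that $\varrho(T(z))\le1$ on $[-a',a']$.

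Fix $\delta>0$. Cauchy's formula on the circle of radius $1+\delta$, together with compactness, gives $\|T(z)^k\|\le C_\delta(1+\delta)^k$ uniformly on this interval. Apply Lemma 2.2 to the entries of $T(z)^k$, which have degree at most $2mk$. Taking $k$th roots, and letting $k\to\infty$ and then $\delta\to0$, we obtain
$$\varrho(T(i\varepsilon))\le\Big(\frac\varepsilon{a'}+\sqrt{1+\frac{\varepsilon^2}{a'^2}}\Big)^{2m}=1+\frac{2m}{a'}\varepsilon+O(\varepsilon^2).$$
Comparison with (4.2) yields $\sqrt{\tau\sigma}\le2m/a'<2m/a$. ∎

*Proof of Theorem 1.1.* Suppose that such a method exists. Theorem 4.2 gives the third inequality in (1.7). For $A=0$, $f=g^*=\ell=0$ and $h=\frac{L_h}2\|\cdot\|^2$, property (ii) gives $x_k=(1-\tau L_h)^kx_0$. Convergence forces $\tau L_h<2$, and in the same way $\sigma L_\ell<2$.

Conversely, if (1.7) holds, choose $\theta\in(0,\frac12]$ with $(1+2\theta)^2\tau\sigma a^2<4m^2$. Then SDPD satisfies (i) by Theorem 3.5 and (ii) by Section 3.1. ∎

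When $m=1$ and $h=\ell=0$, the drift bound of Theorem 4.2 is already approached by (1.3) with relaxation factor close to $2$ [10]. That method does not satisfy (ii), and its admissible relaxation shrinks when a smooth term is added.

The constant $4m^2$ also limits the rate (3.16) for methods that are not stationary and have no fixed-point structure.

**THEOREM 4.3.** *Consider a method built from the instructions of Definition 4.1, with $m$ products per iteration, whose coefficients may change with the iteration and whose memory may grow. Suppose that there is $M$ such that, started from zero, its outputs satisfy*
$$\Phi(X_t,y)-\Phi(x,Y_t)\le\frac1{2t}\Big(\frac{\|x\|^2}\tau+\frac{\|y\|^2}\sigma+M\big(\|Ax\|^2+\|A^Ty\|^2+|\langle Ax,y\rangle|\big)\Big)$$
*for all $t,x,y$, on all solvable problems with linear $f,g^*$, $h=\ell=0$ and $\|A\|\le a$. Then $\tau\sigma a^2\le4m^2$.*

*Proof.* For the scalar problem $\Phi(x,y)=y(zx-b)$ we have $X_t=P_t(z)b$, where $P_t$ is a polynomial of degree at most $2mt$. Choose $x=\sqrt\tau$, $b=zx$ and $y=\pm\sqrt\sigma$. The assumed bound gives
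$$\big|t\sqrt{\tau\sigma}\,z(1-zP_t(z))\big|\le1+M'|z|\qquad(|z|\le a),$$
with $M'$ independent of $t$.

Given $\delta>0$, choose an integer $N$ such that $(1+M'|z|)(1-z^2/a^2)^N\le1+\delta$ on $[-a,a]$. Multiply the polynomial inside the absolute value by $(1-z^2/a^2)^N$. The derivative of the product at zero is $t\sqrt{\tau\sigma}$, so Lemma 2.2 gives
$$t\sqrt{\tau\sigma}\le(1+\delta)\frac{2mt+2+2N}a.$$
Divide by $t$, let $t\to\infty$, and then let $\delta\to0$. ∎

## 5. Conclusion.

Among splitting methods that extend the proximal gradient method, the attainable step sizes for (1.1) are exactly those in (1.7). Each smooth term imposes its usual gradient-descent restriction. The coupling imposes a separate restriction that depends only on the number of matrix products. One self-dual family attains the whole region, so the asymmetry of earlier methods is not needed for large steps.

The results are theoretical, and we have not tested the method numerically. The ergodic constant grows like $1/\theta$ as $\tau\sigma\|A\|^2$ approaches $4m^2$. We do not know the best possible dependence on this margin, or the least memory with which (1.7) can be attained.
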